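# When Can an Attention Sink Be Audited? A Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention sink is useful because it holds across many queries and survives errors in the cached keys. Recent work determines when *some* query makes a token a robust sink. We ask how hard it is to verify that *every* query in a Euclidean ball does so, for a head with $N$ competing tokens in arbitrary dimension. Let $\alpha$ be the radius of the ball relative to the norm of its center. Let $\beta=2\rho/\gamma_0$, where $\rho$ is the key-error radius and $\gamma_0$ is the distance from the sink key to the competitor hull. Robust sinks exist exactly when $\alpha^2+\beta^2<1$. We prove that a second, computational boundary lies inside this region, on the line $\alpha+\beta=1$. Below the line, when the keys lie within $O(\gamma_0)$ of the sink key, a randomized algorithm finds the worst-case log-odds to accuracy $1/N$ in time $N^{O(\log\log N/(1-\alpha-\beta))}$. Under the randomized exponential time hypothesis, both the factor $\log\log N$ and the inverse-gap divergence are necessary. On and above the line, the same problem is coNP-hard, and under the same hypothesis even constant accuracy needs time $N^{(\log N)^{\Omega(1)}}$. As quantization error grows, a sink can therefore become intractable to audit before it ceases to be robust.

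## 1 Introduction

Trained language models send a large share of their attention to a few positions, usually the first token (Xiao et al., 2024; Gu et al., 2025). These *attention sinks* let a head stay inactive, and their loss accompanies the failure of models on long inputs (Wertheimer et al., 2026). Inference systems also quantize the cached keys (Liu et al., 2024). It is therefore natural to seek a guarantee that a given head keeps its sink.

Anonymous (2027) laid the geometric foundation. The queries at which a token is a robust sink form a convex region, and an entropy–distance formula gives the smallest query in that region. With key errors of radius $\rho$ and nominal separation $\gamma_0$, the region is nonempty exactly when $2\rho<\gamma_0$. That paper proposes these quantities as a basis for auditing heads, and notes that a nonempty region need not contain the queries a model produces.

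An audit needs the opposite quantifier: **the region must contain all queries of interest.** Queries of trained heads form clusters away from the origin (Wertheimer et al., 2026), so a ball is a natural first model. The change of quantifier turns convex minimization into convex maximization. Ataei (2026) shows that attention certification is NP-hard over boxes and easy for a fixed query, and leaves unsettled the case of balls with more than two keys. We study that case for the sink weight:

*When the query and all keys vary in Euclidean balls, for which uncertainty levels can a sink survive, and for which can its survival be checked?*

The two answers differ. Our contributions are the following.

- **The geometric boundary.** A sink can be robust throughout a query ball exactly when $\alpha^2+\beta^2<1$. We also show that, when $\alpha+\beta<1$, relative entropy controls the distance to a worst-case query (Section 3).
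- **A near-polynomial audit.** Our first main theorem finds a globally worst-case query whenever $\alpha+\beta<1$. The exponent in its running time does not depend on the head dimension, the temperature or the query norm (Section 4).
- **The computational boundary.** Our second main theorem shows that this running time is optimal up to a constant in the exponent for each $\alpha$, and that auditing becomes coNP-hard as soon as $\alpha+\beta\ge1$ (Section 5).

## 2 Problem Formulation

This section defines the audit problem and its parameters. Appendix A states the external results we use. All norms are Euclidean.

**Assumption 2.1 (Joint query and key uncertainty).** A head has temperature $\tau>0$, a nominal sink key $k_s\in\mathbb R^d$ with $d\ge2$, and nominal competitor keys $k_1,\dots,k_N$. Positional transformations are included in these vectors. Each key may move independently by at most $\rho\ge0$. The query may be any $q$ with $\|q-q_0\|\le r$.

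The key model is that of Anonymous (2027), with every competitor listed. Put
$$\gamma_0:=\operatorname{dist}(k_s,\operatorname{conv}\{k_1,\dots,k_N\}),\qquad \alpha:=\frac r{\|q_0\|},\qquad \beta:=\frac{2\rho}{\gamma_0},\qquad g:=1-\alpha-\beta .$$
We assume $\gamma_0>0$, $0<\alpha<1$ and $0\le\beta<1$. If $\gamma_0=0$, $\alpha\ge1$ or $\beta\ge1$, the sink weight can be forced down to $1/2$ or below. The *aspect ratio* $\kappa\ge1$ is any upper bound on $\max_i\|k_i-k_s\|/\gamma_0$.

For a given $q$, the worst errors move the sink key against $q$ and every competitor along $q$. The smallest possible sink weight is therefore $1/(1+e^V)$, where
$$V:=\max_{\|q-q_0\|\le r}\ \log\sum_{i=1}^N\exp\frac{\langle q,k_i-k_s\rangle+2\rho\|q\|}{\tau}. \tag{1}$$

**Definition 2.2 (Audit problem).** Fix $\varepsilon\in(0,1/2)$ and let $V_\varepsilon:=\log(\varepsilon/(1-\varepsilon))$. The sink is *uniformly robust* if its weight is always at least $1-\varepsilon$, that is, if $V\le V_\varepsilon$. An *audit at accuracy $\eta$* receives the data of Assumption 2.1 as rational numbers and distinguishes $V\le V_\varepsilon-\eta$ from $V\ge V_\varepsilon+\eta$.

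Running times suppress a factor polynomial in the input length.

**Normalization.** Write $q=r(p+u)$ with $p:=q_0/r$ and $\|u\|\le1$, so that $\|p\|=1/\alpha$. Let $x_i:=r(k_i-k_s)/\tau$, $\gamma:=r\gamma_0/\tau$ and $\sigma:=\beta\gamma$. Then
$$V=\max_{\|u\|\le1}F(u),\qquad F(u):=\log\sum_i e^{\langle p+u,x_i\rangle}+\sigma\|p+u\|. \tag{2}$$
Since $F$ is convex, the maximum is attained at a unit vector. We call any such vector $u^\star$ a *worst-case direction*.

## 3 Geometry of Worst-Case Queries

This section locates both boundaries geometrically. We first determine the best margin that a sink can retain.

**Proposition 3.1 (Optimal uniform margin).** *Define*
$$\chi:=\begin{cases}(1-\alpha)(1-\beta),&\alpha+\beta\le1,\\[2pt] \tfrac12(1-\alpha^2-\beta^2),&\alpha+\beta\ge1.\end{cases}$$
*Every instance satisfies $V\ge-\chi\gamma_0\|q_0\|/\tau$. If all competitor keys coincide and $q_0$ points from them toward $k_s$, then $V=\log N-\chi\gamma_0\|q_0\|/\tau$. Hence uniformly robust instances with parameters $(\alpha,\beta)$ exist if and only if $\alpha^2+\beta^2<1$.*

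*Remark 3.2.* In the aligned case, the required norm of $q_0$ is $\tau(\log N-V_\varepsilon)/(\chi\gamma_0)$. As $\alpha\to0$, this becomes the logarithmic, inverse-gap law of Anonymous (2027). The formula changes at $\alpha+\beta=1$ because the worst-case direction leaves the axis of symmetry there. The proof is in Appendix B.

For a probability vector $\pi$ on the competitors, let $H(\pi)$ be its entropy and set
$$x_\pi:=\sum_i\pi_ix_i,\qquad \varphi_\pi(u):=\langle p+u,x_\pi\rangle+\sigma\|p+u\|.$$
For $z\in\mathbb R^d$, let $\pi(z)_i\propto e^{\langle p+z,x_i\rangle}$.

**Proposition 3.3 (Entropy controls distance).** *Let $\alpha+\beta<1$. Each $\varphi_\pi$ has a unique maximizer $T(\pi)$ on the unit sphere, computable by convex programming. For every worst-case direction $u^\star$ and every $\pi$,*
$$\frac{g\gamma}2\,\|T(\pi)-u^\star\|^2\le \mathrm{KL}\big(\pi\,\|\,\pi(u^\star)\big). \tag{3}$$

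*Remark 3.4.* To find a worst-case query, it thus suffices to approximate its attention pattern in relative entropy. The sphere supplies a confining curvature of at least $\gamma-\sigma$, while the key-error term can cancel up to $\sigma\alpha/(1-\alpha)$ of it. The difference is positive exactly when $\alpha+\beta<1$. The proof is in Appendix C.

## 4 Auditing in Near-Polynomial Time

This section turns Eq. (3) into a global optimization algorithm. Assume $g>0$ and define
$$D:=2\kappa\gamma,\qquad S:=\frac{2\kappa(1+\log N)}{g},\qquad \delta_0:=\min\{2,\sqrt{2S/D}\}.$$

**Noisy best response.** Start from $u_0=T(\pi)$, where $\pi$ is the point mass on a uniformly random competitor. Given $u_j$, put $\delta=2^{-j}\delta_0$ and draw
$$z\sim\mathcal N(u_j,\Sigma),\qquad \Sigma:=\frac{\delta^2}{400S}\big(I-u_ju_j^\top+\delta^2u_ju_j^\top\big). \tag{4}$$
Set $u_{j+1}:=T(\pi(z))$.

**Theorem 4.1 (Global audit).** *Let $\alpha+\beta<1$. The following hold with absolute implied constants.*

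***(i) Localization.*** *For each worst-case direction $u^\star$ and each $j\ge0$, with probability at least $e^{-O((j+1)S)}$,*
$$\|u_j-u^\star\|\le2^{-j}\delta_0\qquad\text{and}\qquad F(u_j)\ge V-4^{-j}S.$$

***(ii) Arbitrary accuracy.*** *For $\eta\in(0,1)$, a randomized algorithm running in time*
$$\big(S+\log(1/\eta)\big)^{O(S)}$$
*returns a point $u$ of the unit ball that satisfies $F(u)\ge V-\eta$ with probability at least $0.99$.*

*Remark 4.2.* The number $S$ acts as the dimension of the problem. Global optimality keeps every competitor that receives appreciable weight close to a common axis. The attention pattern therefore tolerates noise of size $\delta/\sqrt S$ in every coordinate, however large $d$ is. Noise of that size imitates a prescribed displacement of length $\delta$ with probability $e^{-O(S)}$. A reported violation is always a true violation, and repetition makes the chance of missing one exponentially small. The proof is in Appendix D.

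Localization also gives a form of the phase transition that needs no complexity assumption.

**Corollary 4.3 (Number of worst-case directions).** *Let $\delta\in(0,1]$. If $\alpha+\beta<1$, any set of worst-case directions with pairwise distances at least $\delta$ has at most $(2/\delta)^{O(S)}$ elements. If $\alpha+\beta>1$, there is an instance with $N=1$ whose worst-case directions form a $(d-2)$-sphere, with positive radius depending only on $\alpha$ and $\beta$.*

The proof is at the end of Appendix D.

## 5 Query–Quantization Phase Diagram

This section shows that neither the range nor the running time of Theorem 4.1 can be substantially improved. We write rETH for the randomized exponential time hypothesis.

**Theorem 5.1 (Phase diagram).** *Fix $\varepsilon\in(0,1/2)$ and rational $\alpha\in(0,1)$, $\beta\in[0,1)$.*

***(i) Near-polynomial phase: $\alpha+\beta<1$.*** *For fixed $\kappa$, auditing at accuracy $1/N$ takes randomized time*
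$$N^{O\left(\frac{\kappa\log\log N}{1-\alpha-\beta}\right)}.$$
*Under rETH, there is $c_\alpha>0$, depending only on $\alpha$, such that time $N^{c_\alpha\log\log N/(1-\alpha-\beta)}$ does not suffice.*

***(ii) Hard phase: $\alpha+\beta\ge1$ and $\alpha^2+\beta^2<1$.*** *Auditing at accuracy $1/N$ is coNP-hard. Under rETH, for every constant $\eta>0$, auditing at accuracy $\eta$ cannot be done in time $N^{(\log N)^{1/15}}$.*

***(iii) Infeasible phase: $\alpha^2+\beta^2\ge1$.*** *No instance is uniformly robust.*

*All lower bounds hold for $\kappa=2$, with every attention logit of size $O(\log N)$.*

*Remark 5.2.* At bounded aspect ratio, hardness comes from the interaction of the two uncertainties. Exact keys ($\beta=0$) always give phase (i), and for a fixed query Eq. (1) is explicit. Along the diagonal $\alpha=\beta$, auditing becomes hard at $1/2$, whereas robust sinks persist until $1/\sqrt2$. The second claim in (ii) shows that the transition remains at the same line when only constant accuracy is required. The proof is in Appendix E.

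## 6 Conclusion and Discussion

### 6.1 Conclusion

Uniform robustness of an attention sink has a geometric boundary, $\alpha^2+\beta^2=1$, and a computational boundary, $\alpha+\beta=1$. Below the line, auditing at accuracy $1/N$ has complexity $N^{\Theta(\log\log N)}$ under rETH. Between the line and the circle it is coNP-hard. Both boundaries tend to the known threshold $2\rho=\gamma_0$ as the query ball shrinks.

### 6.2 Discussion

**A quantization budget for auditability.** The condition $\alpha+\beta<1$ reads
$$2\rho<\gamma_0\,(1-r/\|q_0\|).$$
It can be checked with one convex quadratic program. A quantizer that meets it keeps the head within the scope of Theorem 4.1.

**The cost of context.** As $\alpha\to0$, the effective dimension $S$ is proportional to $(1+\log N)/(\gamma_0-2\rho)$. The law that governs the query norm needed to form a sink thus also governs the exponent needed to audit it.

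**Limitations and future work.** The results are worst-case and asymptotic. The lower bounds need growing head dimension, and our constants are too large for direct use. We treat one head, Euclidean balls and a common key-error radius. The exact complexity at constant accuracy is not determined here, in either phase. Values and propagation across layers are also left open.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## Reproducibility Statement

There are no experiments. The appendices prove every result from the facts stated in Appendix A.

## References

Anonymous. When is an attention sink robust? A convex-geometric theory. Submission to ICLR, 2027.

M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.

E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

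I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28, 2018.

X. Gu et al. When attention sink emerges in language models: An empirical view. *ICLR*, 2025.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 11, 2010.

J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.

Z. Liu et al. KIVI: A tuning-free asymmetric 2bit quantization for KV cache. arXiv:2402.02750, 2024.

X. Luo, C. Musco, and C. Widdershoven. Dimensionality reduction for general KDE mode finding. *ICML*, 2023.

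T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 1965.

Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13(3), 1992.

N. Rezazadeh and A. Gholami Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

Z. Shi, H. Zhang, K.-W. Chang, M. Huang, and C.-J. Hsieh. Robustness verification for transformers. *ICLR*, 2020.

D. Wertheimer, A. Zhang, D. Liu, P. Yin, and N. Wang. Frayed RoPE and long inputs: A geometric perspective. arXiv:2603.18017, 2026.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. *ICLR*, 2024.

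## A Preliminaries

**Gibbs identity.** Expanding the relative entropy gives, for every $\pi$ and $u$,
$$F(u)=H(\pi)+\varphi_\pi(u)+\mathrm{KL}(\pi\|\pi(u)). \tag{5}$$

**Polynomial inequalities** (Renegar, 1992). Feasibility over the reals of $s$ rational polynomial inequalities of degree at most $\Delta\ge2$ in $m$ variables is decidable in time $(s\Delta)^{O(m)}$, times a polynomial in the coefficient length.

**Cliques** (Motzkin & Straus, 1965). If a graph has clique number $j$, the maximum of $\sum_{\{a,b\}\text{ edge}}z_az_b$ over probability vectors $z$ is $(1-1/j)/2$.

**rETH.** This is the hypothesis that, for some $c>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $2^{cn}$.

**Gap formulas.** We use the following consequence of sparsification (Impagliazzo et al., 2001), quasilinear PCPs (Ben-Sasson & Sudan, 2008; Dinur, 2007) and degree reduction (Papadimitriou & Yannakakis, 1991). Consider 3CNF formulas on $k$ variables, each variable occurring at least once and at most a fixed number of times. Under rETH, there is $\zeta>0$ such that for no $c>0$ can satisfiable formulas be distinguished in time $2^{O(k^{1-c})}$ from those in which every assignment violates at least a fraction $\zeta$ of the clauses.

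## B Proof of Proposition 3.1

Let $e:=-p/\|p\|$, and write a unit vector as $u=se+v$ with $v\perp e$. Then $\|p+u\|=\alpha^{-1}\sqrt{1+\alpha^2-2\alpha s}$. On $[-1,1]$ define
$$\omega(s):=s-\frac1\alpha+\frac\beta\alpha\sqrt{1+\alpha^2-2\alpha s}.$$
Differentiation gives
$$\omega'(s)=1-\frac{\beta}{\sqrt{1+\alpha^2-2\alpha s}},\qquad \omega'(1)=\frac g{1-\alpha},\qquad -L_0\le\omega''\le0, \tag{6}$$
where $L_0:=(1-\alpha)^{-3}$. If $g\ge0$, the maximum of $\omega$ is at $s=1$. If $g<0$, it is at $s_*=(1+\alpha^2-\beta^2)/(2\alpha)\in(0,1)$. In both cases substitution gives $\max\omega=-\chi/\alpha$.

Choose $\pi$ with $\|x_\pi\|=\gamma$. Given $s$, choose $v\perp e$ with $\|v\|^2=1-s^2$ and $\langle v,x_\pi\rangle\ge0$. Since $s-1/\alpha<0$ and $\langle e,x_\pi\rangle\le\gamma$, Eq. (5) gives
$$F(u)\ge\varphi_\pi(u)\ge\gamma\omega(s).$$
Hence $V\ge-\chi\gamma/\alpha=-\chi\gamma_0\|q_0\|/\tau$. If every $x_i$ equals $\gamma e$, then $F(u)=\log N+\gamma\omega(s)$, which gives the equality.

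Finally, $V_\varepsilon<0$, and $\chi>0$ exactly when $\alpha^2+\beta^2<1$. In that case the aligned instance is uniformly robust for large $\|q_0\|$. □

## C Proof of Proposition 3.3

Let $u'$ maximize $\varphi_\pi$ on the sphere. By convexity it also maximizes $\varphi_\pi$ on the ball. With $t:=\|p+u'\|\ge(1-\alpha)/\alpha$, first-order optimality gives
$$x_\pi+\sigma(p+u')/t=\widetilde Mu',\qquad \widetilde M\ge\|x_\pi\|-\sigma\ge\gamma-\sigma .$$
Thus $x_\pi+\sigma p/t=Mu'$, where
$$M:=\widetilde M-\frac\sigma t\ \ge\ \gamma\Big(1-\frac\beta{1-\alpha}\Big)\ \ge\ g\gamma. \tag{7}$$

The function $\langle p+u,x_\pi\rangle+\sigma\sqrt{\|p\|^2+1+2\langle p,u\rangle}$ is concave on the ball and agrees with $\varphi_\pi$ on the sphere. Its gradient at $u'$ is $Mu'$. At any $u$ in the ball, it therefore lies below its value at $u'$ by at least
$$M(1-\langle u,u'\rangle)\ge\tfrac M2\|u-u'\|^2. \tag{8}$$
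This proves uniqueness and computability.

Put $\pi^\star:=\pi(u^\star)$. For $\|u\|\le1$, Eq. (5) gives
$$H(\pi)+\varphi_\pi(u)\le F(u)\le V=H(\pi)+\varphi_\pi(u^\star)+\mathrm{KL}(\pi\|\pi^\star).$$
Hence
$$\varphi_\pi(u)-\varphi_\pi(u^\star)\le\mathrm{KL}(\pi\|\pi^\star). \tag{9}$$
Taking $u=T(\pi)$ and applying Eq. (8) at $u^\star$ proves Eq. (3). □

## D Proof of Theorem 4.1 and Corollary 4.3

Fix $u^\star$ and $\pi^\star=\pi(u^\star)$. Let $\Pi$ be the orthogonal projection onto $(u^\star)^\perp$, and put
$$\Lambda:=1+\log N,\quad t:=\|p+u^\star\|,\quad \mathbf n:=\frac{p+u^\star}t,\quad y_i:=x_i+\sigma\mathbf n,\quad \ell_i:=\log\frac1{\pi_i^\star}.$$
Write $y_\pi=\sum_i\pi_iy_i$. We have $\|y_i\|\le D$ and $g\gamma=D\Lambda/S$. By Eq. (3), $T(\pi^\star)=u^\star$, so Eq. (7) gives
$$\nabla F(u^\star)=y_{\pi^\star}=\widetilde Mu^\star,\qquad M:=\widetilde M-\sigma/t\ge D\Lambda/S. \tag{10}$$

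**Step 1: Competitors lie near an axis.** The convex function $\varphi_\pi$ has gradient $y_\pi\neq0$ at $u^\star$. Eq. (9) at $u=y_\pi/\|y_\pi\|$ therefore gives $\|y_\pi\|-\langle u^\star,y_\pi\rangle\le\mathrm{KL}(\pi\|\pi^\star)$. Multiply by $\|y_\pi\|+\langle u^\star,y_\pi\rangle\le2D$, then specialize to point masses and average. This yields
$$\|\Pi y_\pi\|^2\le2D\,\mathrm{KL}(\pi\|\pi^\star),\qquad \|\Pi y_i\|^2\le2D\ell_i,\qquad \sum_i\pi_i\|\Pi y_i\|^2\le2D\big(\log N+\mathrm{KL}(\pi\|\pi^\star)\big). \tag{11}$$

**Step 2: One round halves the distance.** Let $u$ be a unit vector with $\|u-u^\star\|\le\delta\le\delta_0$. Let $\Sigma$ be as in Eq. (4), and put $\lambda^2:=\delta^2/(400S)$. Then
$$\Sigma\preceq4\lambda^2I,\qquad \lambda^2D\le1/200,\qquad \nu^2:=\langle u^\star,\Sigma u^\star\rangle\le2\lambda^2\delta^2.$$

We first center the noise at $u^\star$, taking $z=u^\star+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. Decompose
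$$\xi=h+\xi',\qquad h:=G\,\Sigma u^\star/\nu,\qquad G:=\langle\xi,u^\star\rangle/\nu.$$
Here $G$ is standard normal, and $\xi'$ is an independent centered Gaussian with covariance $\Sigma'\preceq4\lambda^2\Pi$. The event $|G|\le\lambda/\delta$ has probability $\Omega(S^{-1/2})$. Condition on any such value of $G$. Then $\|h\|\le2\lambda$ and $|\langle h,u^\star\rangle|\le\sqrt2\lambda^2$.

Let $\pi=\pi(z)$ and $\mathcal K=\mathrm{KL}(\pi\|\pi^\star)$. The symmetrized relative entropy of $\pi$ and $\pi^\star$ equals $\langle\xi,y_\pi-y_{\pi^\star}\rangle$. Since $\Pi y_{\pi^\star}=0$, Eq. (11) gives
$$\mathcal K\le\langle\xi',y_\pi\rangle+2\lambda\sqrt{2D\mathcal K}+2\sqrt2\lambda^2D\le\langle\xi',y_\pi\rangle+\tfrac14\mathcal K+11\lambda^2D .$$
The Jacobian of $z\mapsto y_{\pi(z)}$ is $\operatorname{Cov}_\pi(y)$. Gaussian integration by parts and Eq. (11) give
$$\mathbb E\langle\xi',y_\pi\rangle=\mathbb E\operatorname{tr}\big(\Sigma'\operatorname{Cov}_\pi(y)\big)\le8\lambda^2D(\log N+\mathbb E\mathcal K).$$
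As $8\lambda^2D\le1/4$, we obtain $\mathbb E\mathcal K\le22\lambda^2D\Lambda$. By Markov's inequality and Eq. (3), with conditional probability at least $1/2$,
$$\|T(\pi(z))-u^\star\|^2\le88\lambda^2S=0.22\,\delta^2. \tag{12}$$

So the set $\mathcal A$ of points $z$ satisfying Eq. (12) has probability $\Omega(S^{-1/2})$ under $\mathbb Q=\mathcal N(u^\star,\Sigma)$. The algorithm samples from $\mathbb P=\mathcal N(u,\Sigma)$. Since $|\langle u^\star-u,u\rangle|\le\delta^2/2$,
$$\log\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\langle u^\star-u,\Sigma^{-1}(u^\star-u)\rangle\le\frac{\delta^2}{\lambda^2}+\frac{\delta^2}{4\lambda^2}=500S.$$
By Cauchy–Schwarz, $\mathbb P(\mathcal A)\ge\mathbb Q(\mathcal A)^2e^{-500S}=e^{-O(S)}$.

Some competitor has $\ell_i\le\log N$, and it is chosen initially with probability $1/N\ge e^{-S}$. Eq. (3) then gives $\|u_0-u^\star\|\le\delta_0$. Iterating proves the distance bound in (i). By convexity and Eq. (10), every unit vector $u$ satisfies $V-F(u)\le\widetilde M\|u-u^\star\|^2/2$. Since $\widetilde M\le D$, part (i) follows.

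**Step 3: A holomorphic chart.** Let $\mu:=\min\{D,1\}$ and $m:=\min\{d-1,\,2\lceil500S\rceil\}$. Define
$$\delta_1:=\frac{\sqrt{\mu/D}}{100S},\qquad \delta_2:=\frac{\delta_1}{10^9S^3},\qquad \delta_3:=\frac{\delta_2}{100S},\qquad \delta_4:=\frac{\delta_3}{2\sqrt m}.$$
We have $\delta_0/\delta_4=S^{O(1)}$. By (i), with probability $S^{-O(S)}$, a run of $O(\log S)$ rounds produces a unit vector $\bar u$ with $\|\bar u-u^\star\|\le\delta_4$. Assume that this happens.

For $v$ in the complexification of $\bar u^\perp$, set
$$u(v):=\sqrt{1-v\cdot v}\;\bar u+v,\qquad f(v):=F(u(v)).$$
The dot product is bilinear, and the norm inside $F$ is continued as $\sqrt{(p+u)\cdot(p+u)}$. The projection $v^\star$ of $u^\star$ onto $\bar u^\perp$ satisfies $u(v^\star)=u^\star$, $\|v^\star\|\le\delta_4$ and $\nabla f(v^\star)=0$.

We claim that $f$ is holomorphic, with $|f-V|\le\mu$, on $\|v\|\le\delta_1$. There $h:=u(v)-u^\star$ satisfies $\|h\|\le3\delta_1$ and $h\cdot u^\star=-h\cdot h/2$. Moreover,
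$$f(v)-V=\log\sum_i\pi_i^\star e^{h\cdot y_i}+\sigma\Big(\sqrt{t^2+2t\,h\cdot\mathbf n+h\cdot h}-t-h\cdot\mathbf n\Big). \tag{13}$$

For the first term we use
$$|h\cdot y_i|\le0.031\,\mu\,(1+\ell_i/S).$$
If $D<1$, this follows from $|h\cdot y_i|\le D\|h\|$. If $D\ge1$, it follows from $|h\cdot y_i|\le\|h\|\sqrt{2D\ell_i}+D\|h\|^2/2$. Since $e^{ab}-1\le ae^b$ for $a\in[0,1]$ and $b\ge0$,
$$\sum_i\pi_i^\star|e^{h\cdot y_i}-1|\le0.031\,e\mu\sum_i(\pi_i^\star)^{1-1/S}\le0.031\,e\mu N^{1/S}\le\mu/4 .$$
The logarithm in Eq. (13) is therefore holomorphic and has modulus at most $\mu/2$.

For the second term, $t\ge g\ge2/S$ gives $\|h\|\le t/10$. Also $\sigma/t\le\gamma\le D/2$, because $\beta<1-\alpha$. Expanding the square root bounds this term by $2\sigma\|h\|^2/t\le D\|h\|^2\le\mu/2$. The claim follows.

**Step 4: Reduction to $O(S)$ variables.** Let $J$ be the Jacobian of $u(\cdot)$ at $v^\star$. Its range is $(u^\star)^\perp$, and $J^\top J=I+v^\star v^{\star\top}/(1-\|v^\star\|^2)\preceq2I$. Differentiating $u\cdot u=1$ twice and using Eq. (10), we get
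$$\nabla^2f(v^\star)=J^\top\Big(\operatorname{Cov}_{\pi^\star}(y)-\frac\sigma t\,\mathbf n\mathbf n^\top\Big)J-MJ^\top J .$$
By Eq. (11), the trace norm of $\nabla^2f(v^\star)+MI$ is at most $4D\log N+D+M\le5SM$. So at most $500S$ eigenvalues of $\nabla^2f(v^\star)$ differ from $-M$ by more than $M/100$.

On $\|v\|\le\delta_1/2$, Cauchy's estimate bounds the third derivative of $f$, as a trilinear form, by
$$216\mu/\delta_1^3\le2.16\cdot10^6\,S^3M/\delta_1.$$
Hence, on the complex ball $\|v\|\le\delta_2$, the Hessian varies by at most $M/100$ and has norm at most $7SM$.

Let $E$ be spanned by eigenvectors for the $\lceil500S\rceil$ largest and $\lceil500S\rceil$ smallest eigenvalues of $\nabla^2f(0)$. If $m=d-1$, let $E=\bar u^\perp$. Then $\dim E=m$. Let $W$ be the orthogonal complement of $E$ in $\bar u^\perp$. By Weyl's inequality,
$$\|\nabla^2_{WW}f(v)+MI\|\le0.03M\qquad(\|v\|\le\delta_2). \tag{14}$$

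For complex $a\in E$ with $\|a\|\le\delta_3$, consider the map $w\mapsto w+\nabla_Wf(a+w)/M$ on the ball $\|w\|\le\delta_2/2$ of the complexified $W$. It is $1/2$-Lipschitz by Eq. (14). It moves $0$ by at most $7S\|a-v^\star\|\le\delta_2/4$. It thus has a unique fixed point $w(a)$, which is holomorphic in $a$ as a uniform limit of iterates.

For real $a$, the point $w(a)$ maximizes the strongly concave function $f(a+\cdot)$ on the real ball, and gradient ascent converges to it linearly. Put $\Phi(a):=f(a+w(a))$. Then $|\Phi-V|\le1$ for complex $\|a\|\le\delta_3$. In orthonormal coordinates on $E$, the cube $\mathcal Q=[-\delta_4,\delta_4]^m$ contains the $E$-component of $v^\star$. Therefore $\max_{\mathcal Q}\Phi=V$.

**Step 5: Solving the reduced problem.** For $a\in\mathcal Q$, the function $s\mapsto\Phi(sa)-V$ is holomorphic and bounded by $1$ on $|s|<2$. The Taylor polynomial of $\Phi$ of total degree less than $n$ therefore has error at most $2^{1-n}$ on $\mathcal Q$.

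Interpolate $\Phi$ on the tensor grid with $n$ Chebyshev nodes per coordinate. Interpolation reproduces this Taylor polynomial and has sup-norm operator norm at most $n^m$. Its error is thus at most $(1+n^m)2^{1-n}$. This is below $\eta/8$ for some $n=O((m+\log(1/\eta))^2)$.

Renegar's algorithm, with bisection on the value and then on the coordinates, finds $a\in\mathcal Q$ within $\eta/8$ of the maximum of the interpolant. Then $F(u(a+w(a)))\ge V-\eta/2$. The time spent is $(mn)^{O(m)}=(S+\log(1/\eta))^{O(S)}$.

Repeat the whole procedure $S^{O(S)}$ times, abort any run that exceeds this time bound, and return the best feasible point.

It remains to address precision. Eq. (8) shows that $T(\pi)$ is Lipschitz in $x_\pi$. All scales and Lipschitz constants above have logarithms polynomial in the input length, $S$ and $\log(1/\eta)$. There is slack in Eq. (12), in the contraction bound from Eq. (14), and in the final error. Polynomially many bits therefore suffice for the Gaussian samples, convex programs, approximate eigendecomposition and interpolation data. This proves (ii). □

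**Proof of Corollary 4.3.** Take $j=O(\log(2/\delta))$ with $2^{-j}\delta_0<\delta/2$. For $\delta$-separated worst-case directions, the events in Theorem 4.1(i) are disjoint, and each has probability at least $(2/\delta)^{-O(S)}$. This gives the first claim. For the second, the aligned instance of Appendix B is maximized at all unit vectors with $\langle u,e\rangle=s_*$. □

## E Proof of Theorem 5.1

Part (iii) follows from Proposition 3.1. The upper bound in (i) is Theorem 4.1(ii) with $\eta=1/(2N)$. We now prove the lower bounds. Throughout, $\chi>0$, instances are sufficiently large, and constants may depend on $\alpha,\beta,\varepsilon$ unless stated otherwise.

All our instances are *axial*. For a unit vector $e$ and vectors $z_i\perp e$ whose convex hull contains $0$, take
$$\tau=r=1,\qquad q_0=-e/\alpha,\qquad k_s=0,\qquad k_i=\gamma e+z_i,\qquad \rho=\beta\gamma/2 .$$
Then $\gamma_0=\gamma$, the parameters are exactly $(\alpha,\beta)$, and on the unit sphere
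$$F(se+v)=\gamma\omega(s)+\log\sum_ie^{\langle v,z_i\rangle}. \tag{15}$$
Repeating every competitor $b$ times adds $\log b$ to $V$. We will always have $\|z_i\|\le\gamma=O(\log N)$, which gives the claims about $\kappa$ and the logits.

**Step 1: coNP-hardness for $\alpha+\beta\ge1$.** Take a graph with $n$ vertices and at least one edge, and an integer $2\le j<n$. Use one coordinate for each vertex and one for each edge. Following Nesterov (2003), let
$$P(v):=\sum_{\{a,a'\}\text{ edge}}v_av_{a'}v_{aa'}.$$
By Cauchy–Schwarz in the edge coordinates and the Motzkin–Straus theorem, the maximum of $P$ on the unit sphere is $P_l:=\sqrt{2(1-1/l)/27}$, where $l$ is the clique number. Put $\Delta:=P_{j+1}-P_j=\Omega(n^{-2})$.

For each edge, list the four vectors $\pm e_a\pm e_{a'}\pm e_{aa'}$ whose signs have product $+1$. Add opposite pairs of coordinate vectors until the squared entries in each coordinate sum to $4n$. The list has $N_0=\mathrm{poly}(n)$ vectors $z$, and
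$$\sum_z\langle v,z\rangle=0,\qquad \sum_z\langle v,z\rangle^2=4n\|v\|^2,\qquad \sum_z\langle v,z\rangle^3=24P(v).$$
Let the $z_i$ be these vectors multiplied by a rational $\xi\in[\Delta/(2N_0),\Delta/N_0]$. For $\|v\|\le1$, Taylor's theorem gives
$$\Big|\frac1{N_0}\sum_ie^{\langle v,z_i\rangle}-1-\frac{2n\xi^2}{N_0}\|v\|^2-\frac{4\xi^3}{N_0}P(v)\Big|\le\xi^4\|v\|^3 .$$

For $t\in[0,1]$, define the nondecreasing function
$$U(t):=\log N_0+\max_{|s|\le1}\Big\{\gamma\omega(s)+\log\Big[1+\frac{2n\xi^2}{N_0}(1-s^2)+\frac{4\xi^3t}{N_0}(1-s^2)^{3/2}\Big]\Big\}.$$
The Taylor error amounts to changing $t$ by at most $\Delta/4$. Let $t_0:=P_j+\Delta/4$. By Eq. (15), $V\le U(t_0)$ if $l\le j$, and $V\ge U(t_0+\Delta/2)$ if $l>j$.

We bound the difference from below. Since $\beta<1$, the triangle inequality gives $\omega(s)\ge\omega(-s)$ for $s\ge0$. So $U(t_0)$ has a maximizer $s\ge0$. The hypothesis $\alpha+\beta\ge1$ means $\omega'(1)\le0$. By Eq. (6), on $[1/2,1]$ the expression in braces has derivative at most
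$$\gamma L_0(1-s)-n\xi^2/N_0.$$
The maximizer therefore satisfies $1-s\ge\min\{1/2,\ n\xi^2/(N_0\gamma L_0)\}$. Evaluating the expression for $U(t_0+\Delta/2)$ at this point gives
$$U(t_0+\Delta/2)-U(t_0)\ge n^{-C}$$
for a constant $C$, uniformly over $1\le\gamma\le n$.

Let $\bar U$ be the midpoint of these two values. A one-dimensional grid computes it to any inverse-polynomial accuracy. Since $\bar U=\log N_0-\gamma\chi/\alpha+O(1)$, some integer $\gamma=O(\log n)$ gives $\bar U\le-(C+1)\log n$.

Repeat each competitor $b=\lceil e^{V_\varepsilon-\bar U}\rceil$ times. The midpoint moves to within $O(n^{-C-1})$ of $V_\varepsilon$. The number $N=bN_0$ is polynomial in $n$ and is $\Omega(n^{C+1})$. Thus $V\le V_\varepsilon-1/N$ if the graph has no clique of size $j+1$, and $V\ge V_\varepsilon+1/N$ otherwise. This proves coNP-hardness.

**Step 2: Encoding a Gaussian test.** Put $K:=\max\{5,\lceil19\alpha/\chi\rceil\}$. Let $k$ be large and let $\theta$ be rational, with $k^{-1/2}\le\theta=O(1)$. Let $s_0$ maximize the strictly concave function
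$$K\omega(s)+\theta(1-s^2)/2$$
on $[-1,1]$, and set $\vartheta:=\theta\sqrt{1-s_0^2}$. Since $\omega'(0)>0$, whenever $\theta>K\omega'(1)$ we have
$$0<s_0<1,\qquad K\omega'(s_0)=\theta s_0. \tag{16}$$

**Lemma E.1.** *Suppose $\vartheta\le1$. Let $w:\mathbb R^k\to[0,1]$ be computable in polynomial time, and let $\bar w(z):=\mathbb E\,w(z+Z)$ for a standard Gaussian vector $Z$. Let $w_0\le1$ be bounded below by a positive constant. In time $e^{O(\theta k)}$ one can sample an axial instance with $\theta k\le\log N\le(K/\alpha+1)\theta k$ such that, with probability $1-o(1)$,*
$$\max_{\|z\|=\vartheta\sqrt k}\bar w(z)-\epsilon_k\ \le\ w_0e^{V-V_\varepsilon}\ \le\ \sup_{z}\bar w(z)+\epsilon_k,\qquad \epsilon_k:=e^{-\min\{\theta,1\}k/2}.$$

*Proof.* Let $R=\theta\sqrt k$, $\gamma=K\theta k$ and $N_0=\lceil e^{16\theta k}\rceil$. Draw $N_0$ independent standard Gaussian vectors $Y_i$. Keep each with probability $w(Y_i)\mathbf 1\{\|Y_i\|\le5\sqrt k\}$, and add the zero vector to those kept. Set $z_i=RY_i$, so that $\|z_i\|\le5\theta k\le\gamma$. Define
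$$\hat w(z):=\frac1{N_0}\sum_{\text{kept}}e^{\langle z,Y_i\rangle-\|z\|^2/2}.$$

The zero vector contributes at most $1/N_0$. The remaining sum has mean $\mathbb E[w(z+Z)\mathbf 1\{\|z+Z\|\le5\sqrt k\}]$. This is at most $\bar w(z)$ everywhere, and at least $\bar w(z)-e^{-4k}$ when $\|z\|\le\sqrt k$.

On $\|z\|\le R$, each term lies in $[0,e^{5\theta k}]$ and is $O(\sqrt k\,e^{5\theta k})$-Lipschitz. By Hoeffding's inequality, a deviation of $e^{-\theta k}$ at a fixed point has probability at most $2\exp(-2e^{4\theta k})$. A net of mesh $e^{-7\theta k}$ has $e^{O(k^2)}$ points. Hence, with probability $1-o(1)$, the deviation is at most $2e^{-\theta k}$ throughout the ball.

By Eq. (15),
$$e^{F(se+v)}=N_0\exp\big(\gamma\omega(s)+R^2(1-s^2)/2\big)\,\hat w(Rv).$$
The exponent is maximized at $s_0$, where $\|Rv\|=\vartheta\sqrt k$. Call its maximum $A$. Since $\omega(1)\ge-1/\alpha$, $\max\omega=-\chi/\alpha$ and $\vartheta^2\le\theta$,
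$$-K\theta k/\alpha\le A\le-18\theta k.$$
The quantity $e^V/(N_0e^A)$ lies between the maximum of $\hat w$ on the sphere of radius $\vartheta\sqrt k$ and its maximum on the ball of radius $R$.

Now repeat each competitor $b=\lceil e^{V_\varepsilon}/(w_0N_0e^A)\rceil=\Omega(e^{2\theta k})$ times. The ceiling causes relative error $O(1/b)$, and $b\le N\le b(N_0+1)$. This gives the stated bounds. Working with $\mathrm{poly}(k)$ bits changes them by $o(\epsilon_k)$. □

Both applications use the following deconvolution. For a real trigonometric polynomial $\Gamma(z)=\sum_\nu c_\nu e^{\mathrm i\langle\nu,z\rangle}$, let
$$\widetilde\Gamma(z):=\sum_\nu c_\nu e^{\|\nu\|^2/2}e^{\mathrm i\langle\nu,z\rangle}.$$
Then $\mathbb E\,\widetilde\Gamma(z+Z)=\Gamma(z)$.

**Step 3: The lower bound for $\alpha+\beta<1$.** Here $\chi\ge\alpha(1-\alpha)$, so $K\le20/(1-\alpha)$. By Eq. (16) and concavity, $s_0\ge K\omega'(1)/\theta$. We can therefore fix a rational $\theta\in(K\omega'(1),2K\omega'(1)]$, close enough to the left endpoint that $0<\vartheta\le1$. By Eq. (6), the instance of Lemma E.1 has
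$$\log N\le C_\alpha gk,$$
where $C_\alpha$ depends only on $\alpha$.

Take a 3CNF formula with $n$ variables and $m=O(n^3)$ clauses. Group the variables into $k-1$ blocks of at most $\lfloor\frac14\log_2n\rfloor$ variables, so that $k=\Theta(n/\log n)$. Encode the assignment of each block by one of $Q=2^{\lfloor\frac14\log_2n\rfloor}$ labels. With $\pi$ now denoting the usual constant, define the Fejér kernels
$$\psi_a(t):=\Big|\frac1Q\sum_{l=0}^{Q-1}e^{2\pi\mathrm il(t/\vartheta-a/Q)}\Big|^2,\qquad a=0,\dots,Q-1 .$$
They are nonnegative, sum to $1$, and satisfy $\psi_a(\vartheta a/Q)=1$.

Let $\Gamma(z)$ be the expected fraction of satisfied clauses when each block $j$ independently takes label $a$ with probability $\psi_a(z_j)$. If the formula is unsatisfiable, then $\Gamma\le1-1/m$ everywhere. If it is satisfiable, then $\Gamma=1$ at a point of $[0,\vartheta)^{k-1}\times\mathbb R$. The unused last coordinate can be chosen to make the norm of this point $\vartheta\sqrt k$.

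Each clause involves at most three blocks, and the Fourier coefficients of each $\psi_a$ have absolute sum $1$. Hence
$$|\widetilde\Gamma|\le B:=Q^3e^{6\pi^2Q^2/\vartheta^2}=e^{O(\sqrt n)}.$$
Apply Lemma E.1 with
$$w=\frac12+\frac{\widetilde\Gamma}{2B},\qquad w_0=\frac12+\frac{1-1/(2m)}{2B}.$$
The two cases lie on opposite sides of $w_0$, at distance at least $1/(4mB)=e^{-o(k)}$. This dominates both $\epsilon_k$ and $1/N$. An audit at accuracy $1/N$ therefore decides satisfiability.

The reduction takes time $2^{o(n)}$. An audit in time $N^{c\log\log N/g}$ would take time $e^{O(cC_\alpha n)}$, with an absolute implied constant. For small $c=c_\alpha$, this contradicts rETH.

**Step 4: Constant accuracy for $\alpha+\beta\ge1$.** Take a gap formula on $k$ variables from Appendix A, with $m=\Theta(k)$ clauses. Choose $\theta=\Theta(k^{-1/15})$. Since $\omega'(1)\le0$, Eqs. (6) and (16) give $\theta s_0\le KL_0(1-s_0)$. Hence $1-s_0=\Omega(\theta)$, and
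$$1\ge\vartheta=\Omega(\theta^{3/2})=\Omega(k^{-1/10}).$$

For a clause $C$, let $\mathrm{sat}_C$ be the multilinear extension of its indicator on $\{\pm1\}$ assignments. Put $a_j:=\sin z_j/\sin\vartheta$ and
$$\Gamma(z):=\frac1m\sum_C\Big[\mathrm{sat}_C(a)-K_0\sum_{j\in C}(a_j^2-1)^2\Big].$$
Let $x=\max_{j\in C}\big||a_j|-1\big|$. Rounding $a$ to signs changes $\mathrm{sat}_C$ by $O(x+x^3)$, while the penalty is at least $K_0\max\{x^2,x^4\}$. For a large constant $K_0=K_0(\zeta)$, each bracket is thus at most its rounded value plus $\zeta/4$.

So $\Gamma\le1-3\zeta/4$ everywhere in the unsatisfiable case. In the satisfiable case, $\Gamma=1$ at a point of $\{\pm\vartheta\}^k$, which has norm $\vartheta\sqrt k$.

Each bracket has bounded frequencies and coefficients of absolute sum $O(\vartheta^{-4})$. Occurrences are bounded, so changing one coordinate changes $\widetilde\Gamma$ by $O(\vartheta^{-4}/k)$. The Efron–Stein inequality gives, uniformly in $z$,
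$$\operatorname{Var}\widetilde\Gamma(z+Z)=O(\vartheta^{-8}/k)=O(k^{-1/5}).$$

Let $w=1$ when $\widetilde\Gamma\ge1-\zeta/4$, let $w=0$ when $\widetilde\Gamma\le1-\zeta/2$, and interpolate linearly. By Chebyshev's inequality, $\bar w=1-o(1)$ at the satisfying point, whereas $\sup\bar w=o(1)$ in the unsatisfiable case. Lemma E.1 with $w_0=e^{-2\eta}$ yields $V\ge V_\varepsilon+\eta$ and $V\le V_\varepsilon-\eta$, respectively.

Here $\log N=\Theta(k^{14/15})$. An audit in time $N^{(\log N)^{1/15}}$ would solve the gap problem in time $\exp(O(k^{224/225}))$, contradicting rETH. □

## F Related Work

**Sink robustness.** Anonymous (2027) introduced the robust sink region, its entropy representation and the threshold $2\rho=\gamma_0$. We adopt that key model and the use of the Gibbs identity. That paper minimizes over queries, where minimax duality applies. Our problem maximizes over them, and the boundary $\alpha+\beta=1$ has no counterpart there.

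**Certification of attention.** Bound propagation (Shi et al., 2020) gives sound but possibly loose certificates. Rezazadeh & Gholami Davoodi (2026) optimize softmax exactly over independent score intervals, which discards the coupling caused by a shared query. The closest complexity results are those of Ataei (2026), whose hardness proofs encode cuts in the vertices of boxes. Theorem 5.1 treats balls with many keys, for the attention weight of one token and a query that varies independently of the keys.

**Maximizing sums of exponentials.** Finding the mode of a Gaussian kernel density estimate is a related problem, with a fixed quadratic penalty in place of our ball and key-error term. Lee et al. (2019) and Luo et al. (2023) give quasi-polynomial algorithms, and the latter also discuss earlier bounds of $N^{O(\log N)}$ at constant accuracy. Polynomial approximation followed by Renegar's algorithm, used in Step 5 of Appendix D, appears in Lee et al. (2019).

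**Sources of the techniques.** For $\rho=0$ and without noise, our iteration is the generalized power method (Journée et al., 2010). Measuring the complexity of a function through Gaussian probes of its gradient is in the spirit of Eldan (2018). Step 4 of Appendix D is a quantitative form of the classical Lyapunov–Schmidt reduction. The cubic encoding of cliques is due to Nesterov (2003). Our reduction uses key errors to place that cubic form on a sphere of otherwise equally bad queries.
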